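# Simplicity and Credit in Rewarding Participatory Sensing with Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** A participatory sensing system can reward its contributors with service instead of money. However, the provider then knows neither what the reward is worth to a user nor what the data cost him. In this paper, we determine, up to constant factors, how much contribution can be lost by keeping such a scheme simple and by running it through credits. Users are drawn from a known finite distribution, costs are independent of demands, and finite unit costs vary by a factor of at most $h$. For one kind of data, we allow private convex costs, demands that are subadditive over independent items, and any total quota large enough for two users. Posting one quota curve for the whole service, or one per item, then attracts an $\Omega(1/\log\log h)$ fraction of the optimal contribution. For several kinds of data, we assume independent linear costs and ample quota, and allow arbitrary demands. Credits earned at fixed rates then attract an $\Omega(1/\sqrt{\log h})$ fraction. Both bounds are tight, and no credit scheme, however nonlinear, improves the order of the second.

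## I. Introduction

Participatory sensing obtains its data from the phones of ordinary users, and it lasts only as long as they find it worthwhile to contribute. Luo and Tham [1] observed that a provider need not pay them in money. Each contributor also consumes the service built from the data, so he can be rewarded with a quota of that service, set according to what he supplies and what he demands. In a traffic application, for instance, a commuter uploads GPS traces or reports on crowded buses, and in return may query the routes he cares about. They put this *demand-based* approach forward alongside credits and reputation, and designed schemes for fairness and for social welfare. Their analysis takes the contributions as given and the costs as known.

The purpose of an incentive, however, is to change the contributions. Once users choose them, the provider is engaged in barter. It does not know what its service is worth to a user, nor what the payment costs him. A seller who charges money is usually assumed to face only the first difficulty.

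Two questions follow. How much data is lost by keeping the scheme simple? How much is lost by using credits, that is, by reducing whatever a user contributes to one number before asking what he wants? We answer both for costs that are independent of demands, in terms of the ratio $h$ between the highest and lowest finite unit costs.

For simplicity, we consider one kind of data, private convex costs, and demands that are subadditive over independent items. If the total quota suffices for two users, a Posted Quota Curve (PQC) scheme is within a factor $O(\log\log h)$ of optimal (Theorem 1). This order is exact, already for two items and linear costs (Theorem 3). Thus the constant-factor theorems for selling independent items [8], [9] fail when the cost of paying is private, but the loss is only doubly logarithmic.

For credits, we consider several kinds of data, independent linear costs, arbitrary demands and ample quota. A Linear Credit (LC) scheme is within a factor $1+2\sqrt{1+2\ln h}$ of optimal (Theorem 2). Conversely, on some populations a table that prices each item directly in each kind of data beats *every* credit scheme by a factor $\Omega(\sqrt{\log h})$ (Theorem 4). The worst-case advantage of the demand-based approach over credits is therefore $\Theta(\sqrt{\log h})$.

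Neither guarantee depends on the number of users, items or kinds of data, or on the range of the values.

## II. Related Work

Early incentive schemes paid in virtual credits [2] or in money [3]. Courcoubetis and Weber [4] studied payment by access in large peer-to-peer systems, where each user has one private parameter. Karimireddy et al. [5] reward data with model accuracy, and Hakim et al. [6] reward data with data. In these studies the reward is a single quantity. In ours, the service has many items and both sides of the exchange are private.

When payments are in money, a posted price is optimal for one item [7]. For independent items, simple mechanisms are within a constant factor of optimal for additive [8] and subadditive [9] buyers. Cheng et al. [10] extend this to additive buyers with budgets, for whom a unit of payment still has a known cost. Convex costs of payment have been studied for single-parameter buyers [11]. Armstrong [12] lets a common private scale multiply all values, and obtains near-optimal tariffs as the number of products grows. For a private linear cost, one can guess the cost within a factor of two and apply [9], which loses $O(\log h)$. We know of no earlier sublogarithmic bound for either of our questions.

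Recently, Cai et al. [13] combined artificial currency with separate selling to approximate optimal consumer surplus. We instead maximize what users hand over, and our credits are earned at private costs.

Several of our tools are borrowed. Singling out the favorite item is from [14], and discounting a menu to absorb small errors is used in [9]. Random halving of a subadditive function appears in [15]. Theorem 3 adapts the gap constructions of [16], [17], with geometrically spaced directions as in [18]. Those constructions choose a correlated distribution freely, whereas our values and cost must be mutually independent. Theorem 4 uses the Sidon sets of Erdős and Turán [19].

## III. System Model

There are $N$ users and a provider. Data contributed in one time slot are rewarded with service in the next. The service consists of $n$ items, such as reports on $n$ routes.

A *quota* $q$ is a probability distribution on the subsets of $[n]$, where $q(I)$ is the fraction of the slot in which the user may access exactly the items in $I$. Its size is $|q|=1-q(\emptyset)$, and the access time of item $j$ is $q_j=\sum_{I\ni j}q(I)$. The sizes of all granted quotas may sum to at most $Q_{tot}$. Quota is *ample* if $Q_{tot}\ge N$.

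A user is characterized by a type $(v,c)$. His demand $v$ is a nondecreasing set function with $v(\emptyset)=0$. We write $v(q)=\sum_Iq(I)v(I)$ and $V=v([n])$. He contributes a vector $y\in\mathbb R_+^m$ of $m$ kinds of data, each measured by its value to the provider, so his contribution level is $\psi=\sum_ky_k$. His utility is $v(q)-c(y)$, where $c(0)=0$. Types are private and are drawn independently from a known distribution with finite support, under which $v$ and $c$ are independent.

As in [1], a user regards the quality of service as constant, and we take $v$ to be his demand at the quality the provider targets. Logarithms written $\log$ are binary.

A *scheme* approaches each user once, possibly telling him about the users who have already moved. The user chooses a contribution and an arbitrary message, such as a declared demand. The provider grants the quotas at the end of the slot. Let OPT be the supremum of the expected total contribution level over all schemes and all their Bayes–Nash equilibria.

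A *menu* is a set of options $(q,y)$ that includes receiving and contributing nothing. A user takes a best option, breaking ties toward the larger contribution level, and we consider only menus for which this choice exists. A menu *attracts* the expected contribution level of one user.

**Lemma 1.** *Suppose an equilibrium yields expected total contribution $A>0$. Then some finite menu attracts at least $A/N$. Moreover, with $\sigma=2Q_{tot}/A$, some finite menu whose options all satisfy $|q|\le\sigma\psi$ attracts at least $A/(2N)$.*

*Proof:* What a user is told is independent of his type. Given this information, each of his moves leads to a fixed expected quota, so he chooses optimally from a fixed set of options. His utility is nonnegative, since he may contribute nothing.

Options with $|q|>\sigma\psi$ account for at most $Q_{tot}/\sigma=A/2$ of the expected total. Hence, for some user and some information, the remaining options account for at least $A/(2N)$. For each type that uses such options, keep one that is optimal for him and has at least his average level among them. Add the null option. Each kept option is still optimal for its type, which proves the second claim. The first follows in the same way, without discarding any options. ∎

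With ample quota, $\mathrm{OPT}/N$ is therefore the supremum of what finite menus attract.

We use one auction-theoretic result [7]. A buyer with random value $\theta\ge0$, who maximizes $\theta x-p$ over a subset of $[0,1]\times\mathbb R_+$ containing $(0,0)$, pays at most $\sup_t t\Pr(\theta\ge t)$ in expectation. In particular, if all nonzero values of $\theta$ are powers of two,
$$\Pr(\theta=2^i)\le C2^{-i}\ \text{ for all } i\quad\Longrightarrow\quad \mathbb E[p]\le 2C.\tag{1}$$

## IV. Incentive with Quota Curves

In this section there is one kind of data, and we make two assumptions.

- The cost $c$ is convex, with slopes in $[1,h]$, up to and including a private limit (possibly infinite). Beyond the limit it is infinite. The distribution over such functions is arbitrary.
- The demand is *subadditive over independent items* [9]. That is, $v(I\cup I')\le v(I)+v(I')$, and there are independent random variables, one per item, such that $v(I)$ depends only on those of the items in $I$.

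A *curve* is a nondecreasing right-continuous map $z:\mathbb R_+\to[0,1]$. A *bundle menu* has one curve, and rewards a contribution $\psi$ with access to all items for time $z(\psi)$. An *item menu* has one curve per item: the user declares one item $j$ and may access it for time $z_j(\psi)$. Algorithm 1 serves either kind of menu on a first-come-first-served basis.

> **Algorithm 1: Posted Quota Curve (PQC)**
>
> 1. Post a bundle menu or an item menu, and set $Q\gets Q_{tot}$.
> 2. For each user in turn, as long as $Q\ge1$: let him choose an option $(q,\psi)$, grant $q$, and set $Q\gets Q-|q|$.

Let $G$ be a bounded, nondecreasing, right-continuous reward function. Then $G-c$ is upper semicontinuous and tends to $-\infty$, so it has a largest maximizer, denoted by $\mathrm{br}(G)$. By convexity, for $\kappa\ge1$ and $a\le b$ with $c(b)<\infty$,
$$c(b/\kappa)-c(a/\kappa)\le\big(c(b)-c(a)\big)/\kappa.\tag{2}$$

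**Lemma 2.** *If $\kappa\ge1$ and $\lambda\ge1/\kappa$, then $\mathrm{br}(\lambda G(\kappa\,\cdot))\ge\mathrm{br}(G)/\kappa$.*

*Proof:* Let $b=\mathrm{br}(G)$. For $a<b$, the optimality of $b$ and (2) give
$$\lambda\big(G(b)-G(a)\big)\ge\big(c(b)-c(a)\big)/\kappa\ge c(b/\kappa)-c(a/\kappa).$$
So under the new reward, $b/\kappa$ is at least as good as every smaller contribution. ∎

Now fix $\sigma>0$ and a finite menu $M$ whose options satisfy $|q|\le\sigma\psi$. Let $(q^*,\psi^*)$ be the user's choice from $M$. Let $j^*$ maximize $v(\{j\})$, and let $\beta=v([n]\setminus\{j^*\})$ be the value of all the other items. Call the type *light* if
$$c(\psi^*)\le4\beta|q^*|.$$
We first recover the contribution of the types that are not light.

**Lemma 3.** *There is an item menu, with curves bounded by $2\sigma\psi$, under which every type that is not light contributes at least $\psi^*/4$.*

*Proof:* Let $x_j(\psi)$ and $H(\psi)$ be the maxima of $q_j$ and of $v(q)$, respectively, over the options of $M$ with contribution at most $\psi$. As $c$ is strictly increasing where finite, $\psi^*=\mathrm{br}(H)$ and $H(\psi^*)=v(q^*)$. Put $G=\max_jv(\{j\})x_j$. Monotonicity of $v$ gives $G\le H$, and subadditivity gives
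$$H(\psi^*)\le v(\{j^*\})\,q^*_{j^*}+\beta|q^*|\le G(\psi^*)+\beta|q^*|.$$

Post the curves $x_j(2\,\cdot)$, so that the user contributes $\psi'=\mathrm{br}(G(2\,\cdot))$. Suppose $\psi'<\psi^*/4$, and let $\Delta=c(\psi^*)-c(2\psi')$. By convexity, $\Delta\ge c(\psi^*)/2$. He prefers $\psi'$ to $\psi^*/2$, so (2) yields $G(\psi^*)-G(2\psi')\le\Delta/2$. Under $M$ he prefers $\psi^*$ to $2\psi'$, so
$$\Delta\le H(\psi^*)-H(2\psi')\le G(\psi^*)-G(2\psi')+\beta|q^*|\le\Delta/2+\beta|q^*|.$$
Hence $c(\psi^*)\le2\Delta\le4\beta|q^*|$, and the type is light. ∎

For the light types, let $\mathcal Z$ be the set of curves with $z(\psi)\le\sigma\psi$, and define
$$R(t)=\sup_{z\in\mathcal Z}\mathbb E_c[\mathrm{br}(tz)].$$
This is what a user with *known* value $t$ can be induced to contribute. It is nondecreasing in $t$ by Lemma 2 with $\kappa=1$. Set
$$\Lambda=16(1+\lceil\log h\rceil),\qquad J=2+\lceil\log\Lambda\rceil,\qquad Y=\min\{V,\Lambda\beta\}.$$

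**Lemma 4.** *For every $v$, we have $\mathbb E_c[\psi^*\mathbf 1\{\text{light}\}]\le2R(Y)$.*

*Proof:* If $\beta=0$, light types contribute nothing. Otherwise $H/V\in\mathcal Z$, so $\mathbb E_c[\psi^*]\le R(V)$. It remains to prove the bound $2R(\Lambda\beta)$. Define $z\in\mathcal Z$ by
$$\Lambda\beta\,z(\psi)=\sum_{\ell=0}^{\lceil\log h\rceil}\min\{2^\ell\psi,\ 16\beta\sigma\psi,\ 16\beta\}.$$

Consider a light type with $\psi^*>0$, and let $g$ be the left slope of $c$ at $\psi^*/2$. Then
$$g\le2c(\psi^*)/\psi^*\le8\beta\min\{\sigma,1/\psi^*\}.$$
The term with $g\le2^\ell<2g$ therefore equals $2^\ell\psi$ throughout $[0,\psi^*/2]$. Thus $\Lambda\beta z-c$ is nondecreasing on this interval, and $\mathrm{br}(\Lambda\beta z)\ge\psi^*/2$. Since $z$ does not depend on $c$, taking expectations finishes the proof. ∎

The provider does not know $Y$. However, a random half of the items locates $Y$ within $J$ doublings, while the other half independently supplies the demand.

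**Lemma 5.** *Let $B$ be the supremum of what bundle menus with $z(\psi)\le12\sigma\psi$ attract. Then $\mathbb E[R(Y)]\le48JB$.*

*Proof:* Apply Lemma 2 with $G=tz$, $\kappa=12$ and $\lambda=V/t$. Since $v$ and $c$ are independent,
$$R(t)\Pr(V\ge t/12)\le12B\quad\text{for all }t\ge0.\tag{3}$$

Let $I$ be a uniformly random subset of $[n]$, and put $\theta=v([n]\setminus I)$. We claim that for every $v$ with $\beta>0$, with probability at least $1/4$,
$$v(I)\ge Y/6\quad\text{and}\quad\theta\le Y\le2\Lambda\theta.\tag{4}$$
For any set $F$, the values $v(F\cap I)$ and $v(F\setminus I)$ are identically distributed and sum to at least $v(F)$. So each is at least $v(F)/2$ with probability at least $1/2$. Consider two cases.

1. $v(\{j^*\})\ge V/3$. With probability at least $1/4$, we have $j^*\in I$ and $\theta\ge\beta/2$. Then $v(I)\ge V/3$ and $\theta\le\beta\le Y\le\Lambda\beta\le2\Lambda\theta$.
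2. $v(\{j^*\})<V/3$. Here $\beta>2V/3$, so $Y=V$. A minimal set $F$ with $v(F)\ge V/3$ has $v(F)<2V/3$, so its complement $\bar F$ has value above $V/3$. With probability at least $1/4$, both $v(F\cap I)$ and $v(\bar F\setminus I)$ are at least $V/6$, which gives (4).

When (4) holds, some $k\in\{0,\dots,J-1\}$ satisfies $Y\le2^k\theta<2Y$. Therefore
$$R(Y)\le4\sum_{k=0}^{J-1}\mathbb E_I\big[R(2^k\theta)\,\mathbf 1\{v(I)\ge2^k\theta/12\}\big].$$
This also holds when $\beta=0$, because $R(0)=0$. Now average over $v$. For fixed $I$, the variables $\theta$ and $v(I)$ are independent, and $v(I)\le V$. By (3), each term has expectation at most $12B$. ∎

**Theorem 1.** *Suppose costs are convex with slopes in $[1,h]$ up to a private limit, demands are subadditive over independent items, and $Q_{tot}\ge2$. If an equilibrium of any scheme yields expected total contribution $A$, then some PQC scheme yields at least $A/(400J)$, where $J=O(\log\log(4h))$.*

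*Proof:* We may assume $A>0$. Take $\sigma$ and $M$ from the second part of Lemma 1. Let $B'$ be what the item menu of Lemma 3 attracts. Lemmas 3–5 give
$$\frac A{2N}\le\mathbb E[\psi^*]\le4B'+96JB.$$
As $4+96J<100J$, some bundle or item menu attracts at least $A/(200JN)$ and has $|q|\le12\sigma\psi$ for every option. Run Algorithm 1 with this menu.

If $Q$ falls below 1, more than $Q_{tot}/2$ has been granted, so the total contribution is at least $Q_{tot}/(24\sigma)=A/48$. If this happens with probability at least $1/2$, the expected total is at least $A/96$. Otherwise each user is offered the menu with probability at least $1/2$, independently of his type, and the expected total is at least $A/(400J)$. ∎

**Corollary 1.** *If quota is also ample, there is a menu that yields at least $A/(800J)$ in total, is envy-free, and gives every user at least half of the highest utility he could obtain under any scheme.*

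*Proof:* Give everyone full access for half of the slot. In the other half, use the menu of Theorem 1 with its contributions halved. By Lemma 2, each user contributes at least half as much as before. All users face the same menu, and each obtains utility at least $V/2$, while no scheme gives more than $V$. ∎

Thus, at a fixed quality of service, one scheme approximately serves contribution, fairness and social welfare together.

## V. Incentive with Credits

We now allow $m$ kinds of data and assume ample quota. The cost is $c(y)=\sum_ky_k/s_k$, where the *efficiencies* $s_k\in\{0\}\cup[1,h]$ are independent. A user with $s_k=0$ cannot collect kind $k$ and must choose $y_k=0$. Demands are arbitrary: items may be complements, and their values may be correlated.

A menu is a *credit scheme* if there is an earning function $e:\mathbb R_+^m\to\mathbb R$ such that $(q,y')$ is an option whenever $(q,y)$ is an option and $e(y')\ge e(y)$. This covers every menu in which the available quotas grow with a single score.

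A *Linear Credit* (LC) scheme has $e(y)=\sum_ky_k/T_k$ for constants $T_k>0$. The user spends his credits on one entry of a finite *price list* $P$ of pairs $(q,p)$, which includes the empty quota at price zero. Let LIN be the supremum of what LC schemes attract.

For a user whose credits cost $\gamma>0$ each, let
$$U_P(v,\gamma)=\max_{(q,p)\in P}\{v(q)-\gamma p\},$$
and let $p_P(v,\gamma)$ be the highest maximizing price. The function $U_P$ is convex and piecewise linear in $\gamma$. Hence $p_P$ is nonincreasing in $\gamma$, and equals $-\partial U_P/\partial\gamma$ except at finitely many points. We describe the demand side by two numbers, both at most $\mathbb E[V]$:
$$\rho=\sup_P\mathbb E[p_P(v,1)],\qquad\Pi=\sup_P\mathbb E\big[U_P(v,\tfrac1{2h})-U_P(v,1)\big].$$
The first is the optimal revenue from selling the service for money.

On the supply side, let $S=\max_ks_k$ and let $\tau$ be a median of $S$. Let $r_k$ be the maximum of $t\Pr(s_k\ge t)$ over the support points $t>\tau$ of $s_k$, or zero if there are none. Put $r=\sum_kr_k$.

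**Lemma 6.** *If a finite menu attracts $X$, then $X\le\rho\,\mathbb E[S]$ and $X\le\tau\rho+2r\Pi$.*

*Proof:* Fix all the efficiencies. Pricing each feasible option at its cost turns the menu into a price list. So the cost incurred, averaged over $v$, is at most $\rho$. Since $\psi\le S\,c(y)$, the first bound follows. Likewise, the kinds with $s_k\le\tau$ together supply at most $\tau\rho$ in expectation.

It remains to bound $\mathbb E[y_k\mathbf 1\{s_k>\tau\}]$ for each $k$. Fix $v$ and the other efficiencies, and let $u(t)$ be the user's best utility when $s_k=t$. Let $t_1<\dots<t_d$ be the support points of $s_k$ above $\tau$, which lie in $[1,h]$. Let $\eta_i$ be the amount of kind $k$ chosen at $t_i$. Set $\eta_0=0$ and $t_{d+1}=2h$.

Adding the incentive constraints between $t_i$ and $t_{i+1}$ shows that $\eta_i\le\eta_{i+1}$ for $1\le i<d$. Also, a user at $t_{i+1}$ can copy the choice made at $t_i$, so
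$$u(t_{i+1})-u(t_i)\ge\eta_i\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big),\qquad i=1,\dots,d.$$
Summing by parts,
$$u(2h)-u(1)\ge\sum_{i=1}^d(\eta_i-\eta_{i-1})\Big(\frac1{t_i}-\frac1{2h}\Big)\ge\frac12\sum_{i=1}^d\frac{\eta_i-\eta_{i-1}}{t_i}.$$
Because $\Pr(s_k\ge t_i)\le r_k/t_i$, it follows that
$$\mathbb E_{s_k}[y_k\mathbf 1\{s_k>\tau\}]=\sum_{i=1}^d(\eta_i-\eta_{i-1})\Pr(s_k\ge t_i)\le2r_k\big(u(2h)-u(1)\big).$$

Let $P$ price each feasible option at its cost when $s_k=1$. This list does not depend on $v$. We have $u(1)=U_P(v,1)$. We also have $u(2h)\le U_P(v,\frac1{2h})$, since raising $s_k$ from 1 to $2h$ divides no cost by more than $2h$. Averaging over $v$ and then over the other efficiencies gives $\mathbb E[y_k\mathbf 1\{s_k>\tau\}]\le2r_k\Pi$. ∎

**Lemma 7.** *We have $\tau\rho\le2\,\mathrm{LIN}$, $\ r\rho\le2\,\mathrm{LIN}$, and $\Pi\,\mathbb E[S]\le\ln(2h^2)\,\mathrm{LIN}$.*

*Proof:* Fix a price list $P$. A user earns credits at cost $\min_kT_k/s_k$ each. If this cost is at most 1, he earns at least $p_P(v,1)$ credits.

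For the first bound, assume $\tau>0$ and set every $T_k=\tau$. With probability at least $1/2$, independently of $v$, we have $S\ge\tau$. The user then contributes at least $\tau\,p_P(v,1)$.

For the second, let $T_k$ attain $r_k$, or put $T_k=2h$ if $r_k=0$. All these exceed $\tau$. Consider the events that $s_k\ge T_k$ while all other efficiencies are at most $\tau$. They are disjoint, and the $k$-th has probability at least $\Pr(s_k\ge T_k)/2$. On that event, kind $k$ is the only cheapest source of credit, and the user contributes at least $T_k\,p_P(v,1)$. Summing over $k$ gives at least $r\,\mathbb E[p_P(v,1)]/2$.

For the third, set every $T_k=T$. A user with $S\in[1,h]$ contributes $T\,p_P(v,T/S)$, and
$$\int_{1/(2h)}^hT\,p_P(v,T/S)\,\frac{dT}T=S\int_{1/(2hS)}^{h/S}p_P(v,\gamma)\,d\gamma\ge S\big[U_P(v,\tfrac1{2h})-U_P(v,1)\big].$$
Count both sides as zero when $S=0$, and take expectations. The left side becomes at most $\ln(2h^2)\,\mathrm{LIN}$, and the right side factors by independence.

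Taking the supremum over $P$ proves all three bounds. ∎

We do not approximate either bound of Lemma 6 by itself. Instead we multiply the two, and regroup the factors into the products that Lemma 7 controls.

**Theorem 2.** *Suppose quota is ample and costs are linear, with independent efficiencies in $\{0\}\cup[1,h]$. Then, for every distribution of demands,*
$$\mathrm{OPT}/N\le\big(1+2\sqrt{1+2\ln h}\,\big)\,\mathrm{LIN}.$$

*Proof:* Let a finite menu attract $X$. We may assume $X>2\,\mathrm{LIN}$. By Lemmas 6 and 7,
$$X(X-2\,\mathrm{LIN})\le\big(\rho\,\mathbb E[S]\big)(2r\Pi)=2(r\rho)\big(\Pi\,\mathbb E[S]\big)\le4\ln(2h^2)\,\mathrm{LIN}^2.$$
Since $1+4\ln2<4$, we obtain $(X-\mathrm{LIN})^2\le4(1+2\ln h)\,\mathrm{LIN}^2$. Lemma 1 completes the proof. ∎

**Corollary 2.** *Under the same assumptions, let $\nu$ be a median of $V$. Then*
$$\mathrm{OPT}/N\le\min\big\{2\,\mathbb E[S]/\tau,\ \ 2+8\,\mathbb E[V]/\nu\big\}\,\mathrm{LIN},$$
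*where each of the two bounds applies when its denominator is positive.*

*Proof:* Combine each bound of Lemma 6 with Lemma 7, using $\Pi\le\mathbb E[V]$ and $\rho\ge\nu/2$. ∎

Credits can therefore lose a large factor only if demand and efficiency both have means far above their medians.

## VI. Performance Evaluation

In this section, we evaluate PQC and credit schemes analytically, on populations built to show that Theorems 1 and 2 are tight. Quota is ample throughout, demands are additive, and all item values and costs are mutually independent.

### A. Quota Curves

We compare against a wider class than PQC. A *plan* assigns a curve to every item, and rewards a contribution $\psi$ with the access times given by all of these curves at once. With two items, a bundle menu is one plan and an item menu is a choice between two plans. Any menu with $d$ non-null options amounts to a choice among $d$ plans.

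**Theorem 3.** *Let $L\ge1$ be an integer with $L4^L\le\log h$. There is a population with two items, one kind of data and linear costs with slopes in $[1,h]$, for which some menu attracts at least $L/8$ while every choice among $d$ plans attracts at most $32d$, in a suitable unit of data. In particular, PQC can lose a factor $\Omega(\log\log h)$.*

*Proof:* Let $K=4^L$. Draw $a\in\{0,\dots,L-1\}$ with probability proportional to $2^{-a}$. Independently, draw $b\in\{0,\dots,K-1\}$ with probability proportional to $2^{-Lb}$. The two items are worth $2^a$ and $1$, and the unit cost is $2^{-Lb}$. A change of unit moves these costs into $[1,h]$. The index $i=a+Lb$ identifies the type, whose probability lies in $[2^{-i}/4,\,2^{-i}]$.

For each $i=a+Lb$, offer an option with
$$q_1=\frac{1-4^{-a}}2+\frac b{2K},\qquad q_2=2^{-a},\qquad\psi=\frac{2^i}{2K}.$$
Type $(a,b)$ values the quota of option $(a',b')$ at
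$$\frac{2^a}2\Big[1+4^{-a}-\big(2^{-a}-2^{-a'}\big)^2+\frac{b'}K\Big].$$
An option of smaller index has either $b'<b$, or $b'=b$ and $a'<a$. In both cases its quota is worth at least $2^a/(2K)$ less to him than that of his own option. The same holds for the null option. His own option costs him exactly $2^a/(2K)$, so he contributes at least $2^i/(2K)$. Summing over the $KL$ types gives at least $L/8$.

Now consider a plan with curves $z_1,z_2$. Put $G_1=2^az_1$ and $G_2=z_2$. Let $\psi^*=\mathrm{br}(G_1+G_2)$, $\psi_j=\mathrm{br}(4G_j)$ and $\bar\psi=\max\{\psi_1,\psi_2\}$. If $\psi^*>\bar\psi$, then
$$2^{-Lb}(\psi^*-\bar\psi)\le\sum_j\big[G_j(\psi^*)-G_j(\bar\psi)\big]\le\sum_j\big[G_j(\psi^*)-G_j(\psi_j)\big]\le2^{-Lb}\psi^*/2.$$
The first inequality uses the optimality of $\psi^*$, and the last uses that of each $\psi_j$. Hence $\psi^*\le2(\psi_1+\psi_2)$ in all cases.

The quantities $\psi_1$ and $\psi_2$ are the payments of single-item buyers with values $4\cdot2^i$ and $4\cdot2^{Lb}$. By (1), each has expectation at most 8, so one plan attracts at most 32. A user who chooses among $d$ plans contributes at most the sum of his responses to each. ∎

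The menu in this proof rewards the user for revealing how much more he values one item than the other. No bounded number of plans can do this well enough as $h$ grows.

### B. Credits

An *exchange table* posts, for each item and each kind of data, the amount of that kind that buys full access to that item. It is a demand-based scheme in which the relative worth of two kinds of data may depend on the item requested.

Let $L$ be an odd prime and $m=L-1$. For $k\in[m]$, define
$$\Gamma_k=\{2Li+(ki^2\bmod L):\ 1\le i\le L\}\subseteq[1,2L^2].$$

**Lemma 8.** *For each integer $t$, the equation $g-g'=t$ has at most two solutions with $g\in\Gamma_k$ and $g'\in\Gamma_l$, unless $k=l$ and $t=0$. In that case it has $L$ solutions.*

*Proof:* Let $g$ and $g'$ have indices $i$ and $i'$. The difference $d=i-i'$ is the integer nearest to $t/(2L)$, so $t$ determines it. Moreover,
$$ki^2-l(i-d)^2\equiv t\pmod L.$$
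If $k\ne l$, this congruence has degree two in $i$. If $k=l$ and $t\ne0$, then $0<|d|<L$, and it has degree one. The remaining case is immediate. ∎

**Theorem 4.** *Let $L$ be an odd prime with $2L^2\le\log h$. There is a population satisfying the assumptions of Theorem 2 for which an exchange table attracts a positive amount, at least $L/11$ times what any credit scheme attracts. Hence, under those assumptions, the worst-case loss of the best credit scheme is $\Theta(\sqrt{\log h})$.*

*Proof:* **Population.** Let $D=m^4$. There are $m$ kinds of data, and one item for each vector $u\in[D]^m$. Put $w_k(j)=4L^2(Lj+k)$. For a given $u$, the numbers $w_1(u_1),\dots,w_m(u_m)$ are distinct multiples of $4L^2$.

Each item and each kind is *active* independently with probability $\varepsilon$. Inactive items have value zero, and inactive kinds have efficiency zero. The active ones are drawn independently as follows.

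- Kind $k$ has efficiency $2^g$ with probability $2^{-g}$ for each $g\in\Gamma_k$, and zero otherwise.
- Item $u$ has value $2^a$ with probability $2^{-a}$ for each $a=w_l(u_l)-g'$, where $l\in[m]$ and $g'\in\Gamma_l$, and zero otherwise.

In each case the exponents are distinct positive integers, so the probabilities sum to less than one.

A user contributes only if he has an active item and an active kind, and he never contributes more than $hV$. Every menu therefore attracts
$$\varepsilon^2\sum_{u,k}A_{uk}+O(\varepsilon^3),\tag{5}$$
where $A_{uk}$ is the expected contribution given that only $u$ and $k$ are active. The error term is uniform over menus.

Condition on this event, and let $\theta$ be the product of the user's value and his efficiency. When $\theta>0$, he maximizes $\theta q_u-y_k$ over the options that use only kind $k$. The probability that $\theta=2^i$ is $2^{-i}$ times the number of triples $(l,g,g')$ with $g\in\Gamma_k$, $g'\in\Gamma_l$ and $g-g'=i-w_l(u_l)$. Since $|g-g'|<2L^2$, at most one $l$ is possible for each $i$. Writing $\theta_{uk}=2^{w_k(u_k)}$, Lemma 8 gives
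$$\Pr(\theta=\theta_{uk})=L/\theta_{uk},\qquad\Pr(\theta=2^i)\le2\cdot2^{-i}\ \text{ whenever }2^i\ne\theta_{uk}.\tag{6}$$

**Exchange table.** Offer item $u$ for $\theta_{uk}$ units of kind $k$. By (6), $A_{uk}\ge L$ for every pair.

**Credit schemes.** Fix a credit scheme. Let the types with $\theta=\theta_{uk}$ contribute $\delta_{uk}\theta_{uk}$, where $0\le\delta_{uk}\le1$. Applying (1) to all other values of $\theta$ gives
$$A_{uk}\le4+L\delta_{uk}.\tag{7}$$

For $x\in[0,1]$, consider the set of contribution vectors that buy access time at least $x$ for item $u$. Whenever this set contains $y$, it contains every $y'$ with $e(y')\ge e(y)$. Hence any two such sets are nested, even for different items.

Let $\mu_k(u,x)$ be the infimum of the amounts of kind $k$ that lie in this set when contributed alone, with $\inf\emptyset=\infty$. Let $\phi_k(u,x)$ be the least $j\in[D]$ with $\mu_k(u,x)\le2^{w_k(j)}$, or $D$ if there is none. By nestedness, the vectors $\phi(u,x)\in[D]^m$, over all $u$ and $x$, form a chain in the coordinatewise order. Such a chain has at most $mD$ elements.

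Let $Z(u)$ be the largest number of coordinates in which $u$ agrees with an element of the chain. For uniformly random $u$,
$$\Pr(Z(u)\ge2)\le mD\binom m2D^{-2}\le\frac1{2m},\qquad\text{so}\qquad\mathbb E[Z(u)]\le\frac32.$$

Now suppose $\delta=\delta_{uk}\ge1/L$, and let $x^*\ge\delta$ be the access time chosen by a type with $\theta=\theta_{uk}$. Take any $x\in[x^*-\delta/2,\,x^*]$. His choice shows that $\mu_k(u,x)\le\theta_{uk}$. Its optimality shows that any option with access time at least $x$, paid in kind $k$ alone, requires at least
$$\delta\theta_{uk}-(x^*-x)\theta_{uk}\ge\theta_{uk}/(2L)>2^{w_k(u_k-1)}.$$
Thus $\phi_k(u,x)=u_k$ on an interval of length $\delta_{uk}/2$ within $[0,1]$. For fixed $u$, no point $x$ lies in more than $Z(u)$ of these intervals. The kinds with $\delta_{uk}<1/L$ add less than 1 in total, so
$$\sum_k\delta_{uk}\le1+2Z(u).$$

By (7), the average of $A_{uk}$ over all pairs is at most $4+4L/m\le10$. The first claim follows from (5) for small $\varepsilon$. The second follows from Theorem 2 and Bertrand's postulate. ∎

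This population has many items and kinds, each rarely active. Against linear credits, one item and two kinds already suffice.

**Proposition 1.** *Let $L\ge1$ be an integer with $L^2\le\log h$. There is a population with one item and two kinds of data, satisfying the assumptions of Theorem 2, for which $\mathrm{OPT}/N\ge L/2$ and $\mathrm{LIN}\le4$.*

*Proof:* Let $V=2^a$ with probability $2^{-a}$ for $a\in[L]$, and $V=0$ otherwise. Let $s_1=1$. Let $s_2=2^{Lb}$ with probability $2^{-Lb}$ for $b\in[L]$, and $s_2=0$ otherwise.

For each $b$, with $a=L+1-b$, offer full access for $y=(2^{a-1},2^{a+Lb-1})$. Type $(a,b)$ breaks even on this option. Options with smaller $b$ cost him more than $V$, and those with larger $b$ require at least as much of kind 2. Each of these $L$ types therefore adds at least $1/2$ to the expected contribution.

Under an LC scheme, $y_1$ is at most the cost incurred, whose expectation for each fixed $s_2$ is at most 2 by (1). If $y_2>0$, then kind 2 is a cheapest source of credit. The user then maximizes $Vs_2q_1-T_2p$ over the price list, and $y_2\le T_2p$. Since $\Pr(Vs_2=2^i)\le2^{-i}$, (1) gives $\mathbb E[y_2]\le2$. ∎

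## VII. Conclusion

We studied how much data a provider can obtain by paying in service when demands and costs are private and independent of each other. For one kind of data, with convex costs and demands that are subadditive over independent items, the worst-case loss of posted quota curves is $\Theta(\log\log h)$. For several kinds, with independent linear costs and ample quota, the worst-case loss of credits is $\Theta(\sqrt{\log h})$, and linear earning rates attain this order. Rewarding demand directly can thus outperform every credit scheme by an unbounded factor, but only when costs are very widely dispersed.

These are worst-case statements: the populations in Section VI are artificial, and the constant in Theorem 1 is not optimized. We have not addressed how to compute the schemes efficiently. It also remains open how credits perform under a scarce quota, or when users save them across slots in which their types change.
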